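# Active discount factor elicitation under unknown reward valuations

Claude

*Autonomous unpublished manuscript*

**Abstract**
An agent who takes an early reward may be impatient, or may place little value on the later one. Discount factor elicitation by reward modification has avoided this ambiguity by assuming that the agent takes rewards at face value. We ask whether reward modification can resolve the ambiguity, and at what cost. Our agent values the reward at each state–action pair through a separate, unknown increasing function. First, we show that optimal policies determine the discount factor in every finite Markov decision process that offers a real choice at each state. A single state without a choice can make all positive discount factors indistinguishable. Second, for bi-Lipschitz valuations, we give an algorithm that reaches accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ single-reward modifications. Third, we prove that this rate is optimal for every such process with rational transition probabilities, even for randomized observers who rewrite all rewards at every stage. The usual logarithmic rate returns when the valuations are uniformly smooth.

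**Keywords** Discount factor · Markov decision process · Active elicitation · Identifiability · Query complexity

## 1 Introduction

The discounted-sum objective combines two subjective quantities: what a reward is worth to an agent, and how quickly that worth decays with delay. Tasdighi Kalat, Sankaranarayanan, and Trivedi [14] use the marshmallow experiment to show how easily the two are confused. They then introduce *elicitation games*, in which an observer keeps the dynamics of a Markov decision process (MDP) fixed, modifies its rewards, and infers the discount factor $\gamma$ from the policies played in response. Their agent maximizes exactly the rewards that the observer posts, so the confusion is absent from the game. This paper studies the game with the confusion restored.

A small example shows what is possible. Consider two states, in each of which the agent may stay or switch to the other. Suppose that a unit of reward for staying in state $i$ is worth an unknown amount $\lambda_i$. By watching when the agent is just willing to leave state 1 for good, the observer finds the rate $\gamma\lambda_2/\lambda_1$ at which the two staying rewards are exchanged. This number is compatible with every $\gamma>0$. The same experiment at state 2 gives $\gamma\lambda_1/\lambda_2$, and the product of the two rates is $\gamma^2$.

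**Identifying the discount factor.** In a general MDP, such products are rational functions of $\gamma$, and there is no evident reason for them to determine it. We prove that the exchange rates nevertheless determine $\gamma$ whenever each state has two actions with different transition distributions. The proof is a maximum principle. It needs no genericity or connectivity assumption.

**The cost of elicitation.** With known valuations, bisection finds $n$ bits of the discount factor in $O(n)$ queries [7]. With unknown nonlinear valuations, the observer must also calibrate the agent's scale of value. Our algorithm does so with $O(n)$ indifference points, each located to $O(n)$ bits. Our main result is that the resulting $n^2$ cannot be improved. Informally, $n$ bits of $\gamma$ require order $n$ independent indifference equations, and each equation costs order $n$ observations.

**Contributions.**

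1. **Identification.** The discount factor is identified under arbitrary increasing valuations that depend on the state and action (Theorem 1). Our assumption on the dynamics cannot be dropped at even one state (Example 1).
2. **Algorithms.** Accuracy $\varepsilon$ takes $O(\log^2(1/\varepsilon))$ stages for bi-Lipschitz valuations (Theorem 2), and $\Theta(\log(1/\varepsilon))$ stages if their derivatives are also uniformly Hölder (Theorem 3).
3. **A matching lower bound.** For all rational dynamics, $\Omega(\log^2(1/\varepsilon))$ stages are necessary, even when all valuations are close to the identity (Theorem 4). For arbitrary real dynamics we obtain this bound up to a factor $\log\log(1/\varepsilon)$.

**Organization.** Section 2 reviews related work, and Sect. 3 defines the problems. Section 4 proves identification, Sect. 5 gives the algorithms, and Sect. 6 proves the lower bound.

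## 2 Related work

**Discount factor elicitation.** The closest work is [14], from which we take the game. Chase and Prasad [7] learn a discount parameter with $O(\log(1/\varepsilon))$ comparisons of payoff streams. Both assume that the value of a reward is known. Amin, Jiang, and Singh [2] obtain logarithmic rates for a hidden additive reward when the discount factor is known. Batra [5] studies what optimal actions across rewards reveal about the transition kernel.

**Joint identification of utility and discounting.** In dynamic discrete choice, the discount factor is not identified without restrictions on utility [12], and an exclusion restriction can leave several candidates [1]. Cao, Wu, and Xu [6] identify smooth concave utilities together with discounting in a continuous-time investment model. Cheng, Coache, and Jaimungal [8] identify discounting together with risk aversion by designing transition probabilities. Experimental economists remove utility curvature by adding lotteries [3] or by varying the duration of a fixed payment [4]. Our observer controls neither probabilities nor durations, and faces a different utility at every state–action pair. We know of no earlier superlogarithmic query lower bound for eliciting a discount factor from noiseless choices.

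**Measurement techniques.** The uniqueness of additive representations, and the construction of a scale from chained indifferences, come from conjoint measurement [11] and the tradeoff method [15]. We use these ideas in Theorem 1 and Sect. 5.1. The idea that control over probabilities can resolve a confound with state-dependent utility goes back to Drèze [9], who applied it to beliefs. The lower bound uses maximal-volume submatrices [10] and a Liouville-type estimate.

## 3 Problem definition

Let $S=\{1,\dots,N\}$ be the states, $A$ the finite set of actions, and $E=S\times A$. Each pair $e\in E$ has a transition distribution $p_e$, written as a row vector. These *dynamics* are fixed and known. A policy $\pi:S\to A$ has transition matrix $P_\pi$. We write $\mathbf 1_s$ for the $s$th unit row vector and $\|\cdot\|$ for the $\ell_1$ norm.

**Assumption 1**
Every state has two actions with different transition distributions.

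For $|A|\ge2$, this follows from Assumption 1 of [14], which requires all actions at a state to differ.

**Definition 1 (Agents)**
An *agent* is a pair $(\gamma,u)$, where $\gamma\in[0,1)$ and $u=(u_e)_{e\in E}$ is a family of increasing bijections of $\mathbb R$, called *valuations*. Given posted rewards $r\in\mathbb R^E$, the agent plays a policy that is optimal at every state for the rewards $u_e(r_e)$ and the discount factor $\gamma$.

This covers hidden intrinsic rewards, state-dependent marginal value, and loss aversion.

**Definition 2 (Elicitation Games)**
At each stage, the observer changes one coordinate of $r$ and sees the agent's policy. The agent is the same at all stages and may break ties arbitrarily.

**Problem 1 (Identification)**
Can two agents with different discount factors respond identically to every $r$?

For the quantitative problem, fix a nondegenerate compact interval $\Gamma\subset(0,1)$ and a number $L>1$. Let $\mathcal U_L$ consist of the families $u$ with
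$$|u_e(0)|\le L,\qquad \frac1L\le\frac{u_e(x)-u_e(y)}{x-y}\le L\quad(x\ne y).$$

**Problem 2 (Stage Complexity)**
Given that $\gamma\in\Gamma$ and $u\in\mathcal U_L$, how many stages are needed to estimate $\gamma$ within $\varepsilon$?

Implied constants may depend on the dynamics and on fixed parameters such as $\Gamma$ and $L$. A quantity is *bounded* if its modulus is at most such a constant.

### 3.1 Advantages and probes

For a policy $\pi$ and a pair $e=(s,a)$ with $a\neq\pi(s)$, define
$$g=(\mathbf 1_s-\gamma p_e)(I-\gamma P_\pi)^{-1}=\mathbf 1_s+\gamma h,\qquad h=(p_{(s,\pi(s))}-p_e)(I-\gamma P_\pi)^{-1}.\tag{1}$$
The *advantage* of $e$ over $\pi$ is
$$\Phi^{\pi,e}(r)=u_e(r_e)-\sum_{j}g_j\,u_{(j,\pi(j))}(r_{(j,\pi(j))}).\tag{2}$$
By the Bellman optimality criterion [13], $\pi$ is optimal if and only if all advantages over it are nonpositive.

**Lemma 1**
We have $\sum_jg_j=1$, $\|g\|\le2/(1-\gamma)$, and $g_s\ge1-\gamma$. Moreover, $\|h\|\ge\|p_{(s,\pi(s))}-p_e\|/2$, and some $t\ne s$ has $|g_t|\ge\gamma\|h\|/(2N)$.

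**Proof**
The matrix $(I-\gamma P_\pi)^{-1}$ is nonnegative with row sums $1/(1-\gamma)$. This gives the first two claims, and also $\sum_jh_j=0$. Its column $z$ with index $s$ has $z_s\ge1$ and $z_j\le\gamma\max_i z_i$ for $j\ne s$. Thus $z_s$ is its largest entry, and $g_s=z_s-\gamma p_ez\ge1-\gamma$.

Multiplication by $I-\gamma P_\pi$ at most doubles the norm of a row vector, which gives the bound on $\|h\|$. Since $h$ sums to zero, at least half of its norm lies outside coordinate $s$. □

The observer can test the sign of a single advantage. We call the following experiment a *probe*.

**Lemma 2**
Fix the rewards at $e$ and at the pairs used by $\pi$. If all other rewards are sufficiently low, then every optimal policy takes action $a$ at $s$ when $\Phi^{\pi,e}>0$, and action $\pi(s)$ when $\Phi^{\pi,e}<0$. For $\gamma\in\Gamma$, $u\in\mathcal U_L$, and bounded fixed rewards, the other rewards can be bounded too.

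**Proof**
Let $B$ bound the moduli of the $N+1$ fixed valued rewards, and make all other valued rewards less than $-2B/(1-\gamma)$. Optimal values have modulus at most $B/(1-\gamma)$, so none of the other pairs is optimal. Only $\pi$ and its modification $\pi'$ with $\pi'(s)=a$ remain. Their value vectors differ by $\Phi^{\pi,e}(I-\gamma P_{\pi'})^{-1}\mathbf 1_s^{\top}$, whose entry at $s$ has the sign of $\Phi^{\pi,e}$. □

## 4 Identification

Assumption 1 holds in this section and the next, except in Example 1. For each $e=(s,a)$, fix a policy $\pi_e$ with $p_{(s,\pi_e(s))}\ne p_e$, and set
$$\Delta=\min_e\|p_{(s,\pi_e(s))}-p_e\|>0,\qquad e[j]=(j,\pi_e(j)).$$
Write $g^e(\gamma)$ for the vector (1) associated with $\pi_e$ and $e$. For $\lambda\in(0,\infty)^E$, define the *exchange rates*
$$m_{e,j}(\gamma,\lambda)=g^e_j(\gamma)\,\lambda_{e[j]}/\lambda_e .$$
The next lemma shows that no choice of $\lambda$ can imitate a change of discount factor.

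**Lemma 3 (Separation)**
For $0\le\gamma<\gamma'<1$ and $\lambda\in(0,\infty)^E$,
$$\max_e\sum_j\big|m_{e,j}(\gamma,\lambda)-g^e_j(\gamma')\big|\ \ge\ \frac{\Delta(\gamma'-\gamma)^2}{8}.$$

**Proof**
Choose $e=(s,a)$ maximizing $\lambda_e$, so that $c_j=\lambda_{e[j]}/\lambda_e\in(0,1]$. Put $P=P_{\pi_e}$, $g=g^e(\gamma)$, $g'=g^e(\gamma')$, and $z=g-g'$. Then
$$z_j=(1-c_j)g_j+\rho_j,\qquad\text{where }\rho_j=c_jg_j-g'_j.\tag{3}$$
We bound $\delta=\|\rho\|$ from below. Equation (1) gives $gP-p_e=h$, and hence
$$z(I-\gamma'P)=-(\gamma'-\gamma)h.\tag{4}$$

Since $z$ sums to zero, its negative part has mass $\nu=\|z\|/2$. Let $D=\{j:g_j<0\}$. By Lemma 1, $s\notin D$, so $g_j=\gamma h_j$ and $h_j<0$ on $D$. Set $\kappa=\sum_{j\in D}|h_j|$. From (3),
$$\nu\le\gamma\kappa+\delta,\qquad \nu+\sum_{j\in D}z_j=\sum_{j\in D}z_j^++\sum_{j\notin D}z_j^-\le\delta.\tag{5}$$
As $P$ is stochastic, $\sum_{j\in D}(zP)_j\ge-\nu$. Summing (4) over $D$ therefore gives
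$$(\gamma'-\gamma)\kappa\le\sum_{j\in D}z_j+\gamma'\nu\le\delta .$$
The first inequality in (5) now yields $\nu\le\delta/(\gamma'-\gamma)$. Finally, Lemma 1 and (4) give
$$(\gamma'-\gamma)\Delta/2\le(\gamma'-\gamma)\|h\|\le2\|z\|=4\nu\le4\delta/(\gamma'-\gamma).\qquad\square$$

**Theorem 1**
If agents $(\gamma,u)$ and $(\gamma',u')$ have a common optimal policy for every $r\in\mathbb R^E$, then $\gamma=\gamma'$.

**Proof**
Suppose $\gamma<\gamma'$, and fix $e=(s,a)$. By Lemma 2, the two agents' advantages of $e$ over $\pi_e$ never have opposite strict signs. Both are increasing bijections in $r_e$, so they have the same zeros. With $\varphi_e=u_e\circ(u'_e)^{-1}$, this says
$$\varphi_e\Big(\sum_jg^e_j(\gamma')v_j\Big)=\sum_jg^e_j(\gamma)\,\varphi_{e[j]}(v_j)\qquad(v\in\mathbb R^N).\tag{6}$$
Since $\gamma'>0$, Lemma 1 gives two nonzero entries of $g^e(\gamma')$. Varying just these two coordinates of $v$ shows that
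$$\varphi_e(x+y)=\varphi_e(x)+\varphi_e(y)-\varphi_e(0).$$
Being increasing, $\varphi_e$ is affine with some slope $\lambda_e>0$. This holds for every $e$. Comparing coefficients in (6) gives $m_{e,j}(\gamma,\lambda)=g^e_j(\gamma')$ for all $e$ and $j$, contradicting Lemma 3. □

**Example 1**
At each state $i<N$, let the agent either *wait* at $i$ or *go* to $i+1$. Let $N$ be absorbing under both actions, so Assumption 1 fails only there. For $\gamma\in(0,1)$, take $u_{(i,\mathrm{go})}(x)=\gamma^{-i}x$ for $i<N$, and $u_{(i,a)}(x)=(1-\gamma)\gamma^{-i}x$ for all other pairs. A policy $\pi$ that starts at $i$ and settles at $j$ has value
$$\gamma^{-i}\Big(\sum_{l=i}^{j-1}r_{(l,\mathrm{go})}+r_{(j,\pi(j))}\Big).$$
These agents, one for each $\gamma\in(0,1)$, have the same optimal policies for every $r$.

## 5 Active elicitation

By Lemma 3, it suffices to measure the exchange rates for one consistent choice of $\lambda$. We use $\lambda_e=u_e(1)-u_e(0)\in[1/L,L]$. Throughout, $\delta>0$ is a sufficiently small tolerance.

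### 5.1 Arithmetic on the agent's scale

Fix $e=(s,a)$. Write $\Phi(x;y)$ for the advantage of $e$ over $\pi_e$ when $r_e=x$ and $r_{e[j]}=y_j$. Let
$$f(x)=\frac{u_e(x)-u_e(0)}{\lambda_e},$$
so that $f$ is increasing, $f(0)=0$, and $f(1)=1$.

**Balancing.** Suppose that $\Phi$ is monotone in one argument, in a known direction and with slope bounded away from zero, and that its other arguments are bounded. Its zero then lies in a known bounded interval. Bisection with probes finds a point where $|\Phi|\le\delta$. We call this *balancing* that argument. It takes $O(\log(1/\delta))$ stages, because after at most $|E|$ setup stages each probe changes one reward.

The arguments $x$ and $y_s$ can always be balanced, by Lemma 1. To find a third, balance $x$ at $y=0$ and at each $y=\mathbf 1_j$, obtaining $x_0$ and $x_j$. By (2),
$$f(x_j)-f(x_0)=m_{e,j}(\gamma,\lambda)+O(\delta).\tag{7}$$
Choose $t\ne s$ maximizing $|x_t-x_0|$. Some $j\ne s$ has $|g_j^e|\ge\gamma\Delta/(4N)$, and $f$ is bi-Lipschitz. Hence (7) shows that $|g^e_t|$ is bounded away from zero and that $g^e_t$ has the sign of $x_t-x_0$. Thus $y_t$ can be balanced. From now on the other $y_j$ are zero, and we write $\Phi(x;y_s,y_t)$.

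**Lemma 4 (Addition)**
Given bounded $v_1,v_2,v_3$, four balancings produce a bounded $v=\mathrm{Add}(v_1,v_2,v_3)$ with
$$f(v)=f(v_1)-f(v_2)+f(v_3)+O(\delta).$$

**Proof**
Find, in order, $y$, $y'$, $z$, and $v$ such that each of
$$\Phi(v_1;y,0),\quad\Phi(v_2;y',0),\quad\Phi(v_3;y',z),\quad\Phi(v;y,z)$$
has modulus at most $\delta$. Add the second and fourth expressions, and subtract the other two. By (2), the result is $u_e(v)-u_e(v_1)+u_e(v_2)-u_e(v_3)$. □

**Lemma 5 (Reading)**
Given a bounded $x$, the observer can compute a number $\mathrm{Read}(x)=f(x)+O(\delta)$ in $O(\log^2(1/\delta))$ stages.

**Proof**
We first describe how to *reduce* a bounded number $v$. While it exceeds 1, replace it by $\mathrm{Add}(v,1,0)$. Then, while it is negative, replace it by $\mathrm{Add}(v,0,1)$. Finally, take its minimum with 1. Each addition changes $f$ by $\mp1+O(\delta)$, and the last step changes $f$ by $O(\delta)$. So boundedly many additions produce a known integer $b$ and a number $v'\in[0,1]$ with $f(v)=b+f(v')+O(\delta)$.

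Reduce $x$ to obtain $(b_0,v_0)$. For $i=1,\dots,q$, where $q=\lceil\log_2(1/\delta)\rceil$, reduce $\mathrm{Add}(v_{i-1},0,v_{i-1})$ to obtain $(b_i,v_i)$. Then $2f(v_{i-1})=b_i+f(v_i)+O(\delta)$. The errors sum geometrically, so
$$f(x)=\sum_{i=0}^q2^{-i}b_i+2^{-q}f(v_q)+O(\delta).$$
Return the sum. The procedure uses $O(q)$ balancings. □

### 5.2 The elicitation algorithm

> **Algorithm 1:** Elicit the discount factor under unknown valuations
>
> **Data:** The dynamics, $\Gamma$, $L$, and tolerance $\delta$. **Result:** An estimate $\hat\gamma$.
>
> 1. For each $e\in E$, find $x_0,\dots,x_N$ and $t$ as in Sect. 5.1, and set $\hat m_{e,j}\leftarrow\mathrm{Read}(x_j)-\mathrm{Read}(x_0)$ for all $j$.
> 2. Choose $(\hat\gamma,\hat\lambda)\in\Gamma\times[1/L,L]^E$ minimizing $\max_{e,j}|m_{e,j}(\hat\gamma,\hat\lambda)-\hat m_{e,j}|$.
> 3. Return $\hat\gamma$.

**Theorem 2**
With $\delta$ a sufficiently small constant multiple of $\varepsilon^2$, Algorithm 1 returns $\hat\gamma$ with $|\hat\gamma-\gamma|\le\varepsilon$ for every $\gamma\in\Gamma$ and $u\in\mathcal U_L$. It uses bounded rewards and $O(\log^2(1/\varepsilon))$ stages.

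**Proof**
Lemma 5 gives the stage count. By (7), the true pair $(\gamma,\lambda)$ has objective value $O(\delta)$ in Step 2. Hence $m_{e,j}(\gamma,\lambda)-m_{e,j}(\hat\gamma,\hat\lambda)=O(\delta)$ for all $e$ and $j$. If $\gamma<\hat\gamma$, multiply by $\hat\lambda_e/\hat\lambda_{e[j]}\le L^2$ and apply Lemma 3 to the vector $(\lambda_e/\hat\lambda_e)_e$. The other case is symmetric. Thus $|\hat\gamma-\gamma|=O(\sqrt\delta)$. □

### 5.3 Smooth valuations

For smooth valuations, finite differences can replace Lemma 5.

**Theorem 3**
Suppose also that each derivative $u_e'$ exists and is Hölder with constant $L$ and a known exponent $\alpha\in(0,1]$. Then the stage complexity is $\Theta(\log(1/\varepsilon))$.

**Proof**
Fix a policy $\pi$, give its pairs reward zero, and let $v$ be its value vector. Balance the reward of every other pair against $\pi$, obtaining $r^*$. Then $u_{(s,a)}(r^*_{(s,a)})$ is within $\delta$ of $v_s-\gamma p_{(s,a)}v$ for all pairs. By (1) and (2), every advantage over every policy is $O(\delta)$ at $r^*$.

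For each $e$ and $j$, raise $r^*_{e[j]}$ by $\sqrt\delta$ and balance $r_e$ against $\pi_e$, obtaining $r_e^*+x$. Then $x=O(\sqrt\delta)$. Taking $\lambda_e=u_e'(r^*_e)$ and expanding (2) to first order gives
$$x/\sqrt\delta=m_{e,j}(\gamma,\lambda)+O(\delta^{\alpha/2}).$$
Step 2 of Algorithm 1 now has error $O(\delta^{\alpha/4})$, after boundedly many balancings. Conversely, each stage has at most $|A|^N$ outcomes, and $\Omega(1/\varepsilon)$ discount factors must be distinguished. □

## 6 Lower bound

In this section the observer may be randomized and may post an arbitrary vector $r\in\mathbb R^E$ at each stage. The agent plays its lexicographically first optimal policy. Put $n=\log_2(1/\varepsilon)$ and $\gamma'=\gamma+3\varepsilon$. We assume that $\varepsilon$ is small, and all $o(1)$ terms are uniform over observers as $\varepsilon\to0$.

**Theorem 4**
Fix the dynamics and $\eta\in(0,1)$, and consider either of the following cases, where $c>0$ is a sufficiently small constant.

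(a) The transition probabilities are rational, $\gamma=\gamma_0+\sqrt\varepsilon$ for a fixed rational $\gamma_0\in(0,1)$, and the observer has at most $cn^2$ stages.

(b) The transition probabilities are arbitrary, $\gamma\in(0,1-3\varepsilon)$ avoids a certain set of measure at most $2\varepsilon^{1/4}$, and the observer has at most $cn^2/\log n$ stages.

Then there is a distribution on valuations, all with $u_e(0)=0$ and slopes in $[1-\eta,1+\eta]$, under which every observer's transcripts for $\gamma$ and $\gamma'$ have total variation distance $o(1)$.

**Corollary 1**
For all rational dynamics satisfying Assumption 1, the answer to Problem 2 is $\Theta(\log^2(1/\varepsilon))$. This remains true for randomized observers that rewrite all rewards and need succeed only with probability $2/3$.

**Proof**
Theorem 2 gives the upper bound. Apply Theorem 4(a) with $\eta=1-1/L$ and $\gamma_0$ in the interior of $\Gamma$. No estimate is within $\varepsilon$ of both $\gamma$ and $\gamma'$, so for some agent the success probability is at most $1/2+o(1)$. □

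To prove Theorem 4, we show that a short transcript contains few independent near-indifferences. A tiny change of valuations then preserves all of them when $\gamma$ is replaced by $\gamma'$.

### 6.1 Tests and their determinants

Multiply each advantage (2) by $\det(I-\gamma P_\pi)$, which is positive on $[0,1)$. The result has the form
$$X=\sum_{e}w_e(\gamma)\,u_e(r_e),\tag{8}$$
where $w$ belongs to a fixed finite set $\mathcal W$ of nonzero vectors of polynomials. In case (a), clear denominators so that all coefficients are integers. A *test* $(w,r)$ returns the sign of (8). One stage can be simulated by $|\mathcal W|$ tests, so it suffices to consider observers that make tests.

Call a square matrix of polynomials *sparse* if each row is a sum of at most $2|E|$ terms $\pm w_e\mathbf 1_j$, with $w\in\mathcal W$ and $e\in E$. For a small constant $\beta>0$, let
$$k=\lfloor\beta n\rfloor\ \text{ in case (a)},\qquad k=\lfloor\beta n/\log n\rfloor\ \text{ in case (b)}.$$

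**Lemma 6**
Let $F$ be the determinant of a sparse matrix of order at most $k+1$. Either $F$ is the zero polynomial, or
$$F(\gamma)\neq0\quad\text{and}\quad|F(\gamma')/F(\gamma)-1|\le\varepsilon^{1/3}.\tag{9}$$
Moreover, every nonzero polynomial $w_e$ has modulus at least $\varepsilon^{O(1)}$ at $\gamma$ and $\gamma'$.

**Proof**
Suppose $F\ne0$. Its degree is $O(k)$.

(a) The $\ell_1$ norm of the coefficients of $F$ is at most the product of the total coefficient norms of the rows, which is $2^{O(k)}$. Write $F(\gamma_0+t)=\sum_if_it^i$. Then $\sum_i|f_i|\le2^{O(k)}$. The $f_i$ are rationals with a common denominator $2^{O(k)}$, so the first nonzero one, $f_\mu$, has modulus at least $2^{-O(k)}$. For small $\beta$ and $0\le t\le1$, it follows that
$$F(\gamma_0+t)=f_\mu t^\mu(1+\rho(t)),\qquad|\rho(t)|\le\varepsilon^{-1/10}t.$$
Comparing $t=\sqrt\varepsilon$ with $t=\sqrt\varepsilon+3\varepsilon$ gives a ratio of $1+O(k\sqrt\varepsilon+\varepsilon^{2/5})$.

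(b) There are $k^{O(k)}$ sparse matrices of order at most $k+1$. For small $\beta$, their nonzero determinants have at most $\varepsilon^{-1/4}$ complex roots in total. Exclude all $\gamma$ within $\sqrt\varepsilon$ of one of these roots. Factoring $F$ gives a ratio of $1+O(k\sqrt\varepsilon)$.

In both cases, $\gamma$ and $\gamma'$ are at distance at least $\sqrt\varepsilon/2$ from the roots of each nonzero $w_e$. This gives the last claim. □

### 6.2 Random valuations

For a small constant $c_1>0$, fixed in Lemma 9, set
$$Q=\lfloor c_1nk\rfloor,\qquad T=2Q,\qquad\theta=\eta/T^2,\qquad\omega=\varepsilon^{1/12}.$$
We show that $Q$ tests cannot distinguish $\gamma$ from $\gamma'$. Note that $Q$, $T$, and $1/\theta$ are at most polynomial in $n$, and that $Q/n\to\infty$.

Define a grid and a family of intervals, with $i$ and $m$ ranging over integers:
$$\mathcal G=\{\pm i2^m:0\le i<2^T\},\qquad\mathcal H=\{\pm[i2^m,(i+1)2^m]:1\le i<2^T\}.$$
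Almost every real number lies in exactly $T$ members of $\mathcal H$. Let $\xi_{e,H}$, for $e\in E$ and $H\in\mathcal H$, be independent with density proportional to $\exp(-|\xi|)$ on $[-T,T]$. This density is at most 1. Define
$$u_e(x)=\int_0^x\Big(1+\theta\sum_{H\ni y}\xi_{e,H}\Big)\,dy.\tag{10}$$
Then $u_e(0)=0$, and all slopes lie in $[1-\eta,1+\eta]$.

**Lemma 7**
If $0\le p<q$ belong to $\mathcal G$, then $[p,q]$ contains a member of $\mathcal H$ of length at least $(q-p)/8$. The same holds for $[-q,-p]$.

**Proof**
Choose $m$ with $2^m\le(q-p)/4<2^{m+1}$. If $q\le2^{T+m}$, take the rightmost dyadic interval of length $2^m$ inside $[p,q]$. Otherwise, take the interval between $q$ and its predecessor in $\mathcal G$. It belongs to $\mathcal H$ and has length at least $2^{-T}q>2^m$. □

Condition on the observer's random choices. In each test, set $r_e=0$ whenever $w_e$ is the zero polynomial, and discard the test if then $r=0$. Round every $r_e$ toward zero to $\mathcal G$. With $r_{\max}=\max_e|r_e|$, rounding changes (8) by $O(2^{-T}r_{\max})$.

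By Lemmas 6 and 7, some $\xi_{e,H}$ enters (8) with a coefficient of modulus at least $\theta\varepsilon^{O(1)}r_{\max}$, both before and after rounding. So (8) is almost surely nonzero, and rounding changes its sign with probability at most $2^{-T}\theta^{-1}\varepsilon^{-O(1)}$.

After padding with extra tests, the observer is a binary tree of depth $Q$. By a union bound over its fewer than $2^Q$ internal nodes, rounding changes the leaf reached with probability $o(1)$, under either discount factor. We may therefore assume that all posted rewards lie in $\mathcal G$.

### 6.3 The linear system at a leaf

Fix a leaf $\tau\in\{-1,1\}^Q$. It determines tests $(w^i,r^i)$, whose values (8) we denote by $X_1,\dots,X_Q$. For each $e$, the points $0,r^1_e,\dots,r^Q_e$ cut out at most $Q$ bounded intervals, which we call *gaps*. Index the $O(Q)$ gaps, over all $e$, by $j$.

Let $\ell_j$ be the length of gap $j$, and let $\sigma_j\in[0,2]$ be the average slope of the corresponding valuation on it. Then
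$$X_i=\sum_jW_{ij}(\gamma)\,\ell_j\sigma_j .$$
Here $W_{ij}=\operatorname{sgn}(r^i_e)\,w^i_e$ if gap $j$ belongs to $e$ and lies between $0$ and $r^i_e$, and $W_{ij}=0$ otherwise.

Choose in each gap an interval given by Lemma 7. Call its coefficient $\xi_j$ the *handle* of the gap. By (10),
$$\sigma_j=\sigma_j^0+\theta_j\xi_j,\qquad\theta/8\le\theta_j\le\theta,\tag{11}$$
where $\sigma_j^0$ does not depend on any handle of this leaf.

**Lemma 8**
Every minor of $W$ of order at most $k+1$ is the zero polynomial or satisfies (9).

**Proof**
Group the selected columns by their pair $e$ and their side of zero, and order each group outward from zero. Within a group, each row is constant on an initial segment and zero afterwards. Working outward, subtract from each column the next one in its group. This preserves the determinant and leaves each row with at most one entry $\pm w^i_e$ for each $e$. The resulting matrix is sparse, so Lemma 6 applies. □

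We next subdivide each leaf according to the sizes of the $X_i$. Draw $\chi$ uniformly from $[0,1)$, independently of $u$. For $b\in\mathbb Z^Q$, put $s_i=2^{b_i-\chi}$ and define
$$B(\gamma)_{ij}=W_{ij}(\gamma)\,\ell_j/s_i,\qquad Z=B(\gamma)\sigma,$$
$$\mathcal C_\gamma(\tau,b)=\{u:\ 1\le\tau_iZ_i<2\text{ for all }i\}.$$
For fixed $\chi$, these *cells* partition the event that leaf $\tau$ is reached, up to a null set. Define $\mathcal C_{\gamma'}(\tau,b)$ in the same way.

For each $(\chi,\tau,b)$, choose a set of rows $R$ and a set of columns $K$ of a common size $d$ that maximize
$$\omega^d\,|\det B(\gamma)_{RK}|.\tag{12}$$
The maximum is over all $d\ge0$, the empty determinant is 1, and ties are broken by a fixed rule. We call $d$ the *rank* of the cell. It measures the number of independent near-indifferences that the observer has found.

**Lemma 9**
For sufficiently small $c_1$, the cell containing $u$ under $\gamma$ has rank at most $k$ with probability $1-o(1)$.

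**Proof**
For a triple $(\tau,R,K)$, let $M=(W_{ij}(\gamma)\ell_j\theta_j)_{i\in R,j\in K}$. If this triple is the one chosen for the cell containing $u$, then (12) is at least 1. Since $|X_i|<2s_i$ and $\theta_j\ge\theta/8$, the matrix $M$ is invertible and
$$\prod_{i\in R}|X_i|\le(16\omega/\theta)^d\,|\det M|.\tag{13}$$
For a fixed triple, this event does not involve $\chi$ or $b$. We bound its probability.

Condition on all coefficients except the handles $\xi_K$. By (11), $X_R$ equals $M\xi_K$ plus a constant vector. Write $M=\Lambda U$, with $\Lambda$ lower triangular and $U$ orthogonal. The vector $\zeta=U\xi_K$ has density at most 1 and is supported in $[-\rho,\rho]^d$, where $\rho=T\sqrt Q$. Numbering the rows of $R$ from 1 to $d$, we see that $X_i/\Lambda_{ii}$ is $\zeta_i$ plus a function of $\zeta_1,\dots,\zeta_{i-1}$.

For every $a$, we have $\int_{-\rho}^{\rho}|x-a|^{-1/2}dx\le4\sqrt\rho$. Integrating from $\zeta_d$ down to $\zeta_1$ gives
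$$\mathbb E\Big[\,|\det M|^{1/2}\prod_{i\in R}|X_i|^{-1/2}\Big]\le(4\sqrt\rho)^d .$$
By Markov's inequality, (13) has probability at most $(16\sqrt{\rho\omega/\theta})^d\le\omega^{d/3}$. For $d>k$, this is at most $2^{-nk/36}$. There are $2^{O(Q)}$ triples, with an implied constant depending only on $|E|$. Since $Q\le c_1nk$, a union bound proves the claim. □

### 6.4 Changing the discount factor

Call $(\chi,u)$ *good* if the cell containing $u$ under $\gamma$ satisfies three conditions:

1. Its rank is at most $k$.
2. Every $|Z_i|$ lies strictly between $1+\varepsilon^{1/5}$ and $2-\varepsilon^{1/5}$.
3. Every handle of its leaf has $|\xi_j|\le T-1$.

The first condition fails with probability $o(1)$ by Lemma 9. Given $u$, each $\log_2|Z_i|$ is uniform on $[0,1)$, so the second fails with probability $O(Q\varepsilon^{1/5})$. A union bound over all leaves shows that the third fails with probability $O(Q2^Q\exp(-T))$. Thus $(\chi,u)$ is good with probability $1-o(1)$.

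**Lemma 10**
Uniformly in $\chi$, $\tau$, and $b$,
$$\Pr_u[u\in\mathcal C_{\gamma'}(\tau,b)]\ \ge\ (1-o(1))\Pr_u[u\in\mathcal C_\gamma(\tau,b)\text{ and }(\chi,u)\text{ is good}].$$

**Proof**
We may assume that the rank $d$ is at most $k$. Write $B=B(\gamma)$ and $B'=B(\gamma')$. These matrices arise from $W(\gamma)$ and $W(\gamma')$ by the same row and column scalings, so Lemma 8 applies to their minors. In particular, $B'_{RK}$ is invertible.

Given $u$, change only the handles $\xi_K$, to the unique values $\xi'_K$ for which the new slopes $\sigma'$ satisfy $(B'\sigma')_R=Z_R$. Put $Z'=B'\sigma'$. To estimate the change, solve $Z=B\sigma$ in terms of the quantities held fixed:
$$\begin{aligned}\sigma_K&=B_{RK}^{-1}Z_R-B_{RK}^{-1}B_{RK^c}\,\sigma_{K^c},\\ Z_{R^c}&=B_{R^cK}B_{RK}^{-1}Z_R+\big(B_{R^cK^c}-B_{R^cK}B_{RK}^{-1}B_{RK^c}\big)\sigma_{K^c}.\end{aligned}\tag{14}$$
The same formulas with $B'$ give $\sigma'_K$ and $Z'_{R^c}$.

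By Cramer's rule and the Schur complement formula, each coefficient in (14) is, up to sign, a minor of $B$ of order $d-1$, $d$, or $d+1$ divided by $\det B_{RK}$. By maximality in (12), its modulus is at most $1/\omega$. By Lemma 8, replacing $B$ with $B'$ changes it by $O(\varepsilon^{1/3}/\omega)=O(\varepsilon^{1/4})$.

On the cell, the $O(Q)$ entries of $Z_R$ and $\sigma_{K^c}$ have modulus at most 2. Using (11), we obtain
$$\max_i|Z'_i-Z_i|=O(Q\varepsilon^{1/4}),\qquad\|\xi'_K-\xi_K\|=O(Q^2\varepsilon^{1/4}/\theta).$$
Both quantities are less than $\varepsilon^{1/5}$. If $(\chi,u)$ is good, the new handles therefore remain in $[-T,T]$, and the new valuation lies in $\mathcal C_{\gamma'}(\tau,b)$.

With all other coefficients fixed, $\xi_K\mapsto\xi'_K$ is an affine bijection. Its determinant is $\det B_{RK}/\det B'_{RK}=1+O(\varepsilon^{1/3})$. At a good point, the density at the image is at least $\exp(-\varepsilon^{1/5})$ times the original density. Changing variables and integrating over the other coefficients proves the lemma. □

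**Proof of Theorem 4**
Sum Lemma 10 over $b$ and average over $\chi$. For each leaf $\tau$, this gives
$$\Pr\nolimits_{\gamma'}[\tau]\ge(1-o(1))\Pr\nolimits_\gamma[\tau\text{ and good}].$$
Hence $\sum_\tau\min(\Pr_\gamma[\tau],\Pr_{\gamma'}[\tau])\ge1-o(1)$. All bounds are uniform in the observer's random choices, so they survive averaging over those choices. Finally, $Q$ tests simulate $\lfloor Q/|\mathcal W|\rfloor=\Theta(nk)$ stages. This is $\Theta(n^2)$ in case (a) and $\Theta(n^2/\log n)$ in case (b). □

## 7 Conclusion

Reward modification separates impatience from reward valuation in every finite MDP with a real choice at each state. For bi-Lipschitz valuations and rational dynamics, $n$ bits of the discount factor cost $\Theta(n^2)$ stages, against $\Theta(n)$ for known or uniformly smooth valuations. One deterministic reward change per stage attains this rate. Randomization, simultaneous changes, and unbounded rewards improve only the constant.

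Several questions remain open. For irrational dynamics, our bounds differ by a factor of $\log n$. We also do not know whether the quadratic cost holds at typical discount factors, where we prove only $\Omega(n^2/\log n)$. We have not optimized the dependence on the size of the MDP. Finally, our agent is exactly optimal at each stage, and noisy or strategic responses may change the rate.
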